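# Exhaustive search is optimal for learning Markov networks and chain graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network structure over $n$ variables with the best BIC score can be found in about $2^n$ steps, although there are $2^{\Theta(n^2)}$ candidates. We show that this saving disappears once chordless undirected cycles are admitted. Under the Strong Exponential Time Hypothesis, for no $\varepsilon>0$ can the best undirected graph be found in time $2^{(1-\varepsilon)n^2/2}$, up to factors polynomial in the size of the database. Thus, trying all graphs is optimal, including the constant in the exponent. The result holds for binary variables, for AIC as well as BIC, for every class between undirected graphs and chain graphs, and for approximate maximization.

Two further bounds are derived from the Exponential Time Hypothesis. Integer programs for characteristic imsets need time $2^{\Omega(n^2)}$ when their acyclicity inequalities are left out, and so does covariance selection for Gaussian data.

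**Keywords:** learning graphical models; Markov network; chain graph; characteristic imset; acyclicity inequalities; covariance selection; exponential time hypothesis.

## 1 Introduction

Score-based learning of a graphical model asks for a graph that maximizes a penalized likelihood. For two classes of graphs over $n$ variables, this can be done much faster than by listing the class. Dynamic programming takes about $2^n$ steps for acyclic directed graphs [18] and about $4^n$ steps for chordal graphs [10].

The *characteristic imset* [7] turns the first of these tasks into an integer linear program (ILP). Studený [20] extended this vector to graphs with both arrows and lines, and described the relevant codes by four groups of inequalities. The last group, the *acyclicity inequalities*, excludes chordless cycles, both directed and undirected. His procedure starts without that group, and then all undirected graphs and all chain graphs without flags are feasible. This raises the question of what it costs to search the wider domain.

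The question is of interest apart from ILP, because selection among all undirected graphs is the classical form of the model choice problem [4, 5]. It has been approached by local optimization [16], by surrogate scores [17] and, with an objective built from independence tests, by integer programming [11]. To our knowledge, an exact algorithm running in time $2^{O(n)}$ has been neither found nor excluded.

The main result of this paper, Theorem 5.1, determines the exponent. Under the Strong Exponential Time Hypothesis, *learning a binary Markov network or chain graph takes time $2^{(1/2+o(1))n^2}$*, which is the time of exhaustive search. Theorem 6.1 shows that the relaxed programs of [20] are harder than the full program. Theorem 7.1 gives the bound $2^{\Omega(n^2)}$ for Gaussian graphical models.

The closest earlier results establish NP-hardness, for Bayesian networks [1, 2] and for Markov networks of bounded treewidth [19]. We borrow from Srebro [19] the idea of prescribing the weights of complete sets by mixing parity distributions. The lower bounds in [12] concern a different resource, namely independence tests. Kowalik and Socała [13] proved a $2^{\Omega(n^2)}$ bound for list edge colouring by storing Boolean variables in edges, and we store them in the same way. To obtain the exact constant, however, nearly every pair of nodes has to carry its own variable, which leaves no room for the usual wiring. Our construction uses only $O(\log n)$ auxiliary nodes.

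## 2 Preliminaries

Throughout, $N$ is a set of $n$ variables, and $\log$ is the binary logarithm. The variables are binary, except in § 7.

### 2.1 Chain graphs and characteristic imsets

A *chain graph* $H$ over $N$ has lines and arrows. Its *components* are the connected components formed by the lines. It is required that they can be ordered as $L_1,\dots,L_r$ so that each arrow leads to a later component. We fix such an order and write $N_i=L_1\cup\dots\cup L_i$, with $N_0=\emptyset$. Undirected graphs and acyclic directed graphs are special cases.

Call a set $S\subseteq N$ *characteristic*, and write $\mathsf c_H(S)=1$, if

$$\text{each node of $S$ in the last component meeting $S$ is adjacent to all other nodes of $S$.}\tag{1}$$

Otherwise put $\mathsf c_H(S)=0$. The empty set counts as characteristic. In the terminology of [20], (1) says that $H_S$ has a super-terminal component. We apply this definition to all chain graphs, with or without flags.

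A node is *universal* if it is adjacent to all others. Three facts follow directly from (1).

- **(P1)** A pair is characteristic iff it is an edge. In an undirected graph, the characteristic sets are the complete sets.
- **(P2)** If $S\subseteq N_i$ is characteristic, then so is every subset of $S$ that meets $L_i$.
- **(P3)** Adding universal nodes to a characteristic set gives a characteristic set.

### 2.2 Models and scores

We use the standard (LWF) interpretation of chain graphs [6, 14]. The *model* $\mathcal M(H)$ consists of the strictly positive distributions $p$ on $\{0,1\}^N$ such that, for every $i$,

$$\log p(x_{L_i}\mid x_{N_{i-1}})=\sum_S\theta_S\prod_{v\in S}x_v-\zeta_i(x_{N_{i-1}}).\tag{2}$$

Here $\zeta_i$ is the normalizing term, and $S$ runs through the characteristic subsets of $N_i$ that meet $L_i$. These are just the sets meeting $L_i$ that are complete in the moral graph of $L_i$ and its parents. Hence, the dimension $\dim(H)$ is the number of non-empty characteristic sets. For an undirected graph, (2) gives the usual graphical log-linear model, or *Markov network*.

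A *database* $D$ is a list of $d$ rows from $\{0,1\}^N$, with empirical distribution $\hat p$. The score is

$$\mathcal Q(H,D)=\sup_{p\in\mathcal M(H)}\sum_{x\text{ row of }D}\log p(x)-\pi\cdot\dim(H),$$

where $\pi=\frac12\log d$ for BIC and $\pi=\log e$ for AIC. Maximizing it is the same as minimizing

$$\mathrm{cost}(H)=\mathrm{loss}(H)+\pi\cdot\dim(H),\qquad \mathrm{loss}(H)=d\cdot\inf_{p\in\mathcal M(H)}\mathrm{KL}(\hat p\,\|\,p),$$

where KL is the Kullback–Leibler divergence in bits.

### 2.3 Complexity hypotheses

The *Exponential Time Hypothesis* (ETH) says that, for some $\beta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\beta\nu})$. The *Strong* version (SETH) says that, for every $\varepsilon>0$, there is $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\varepsilon)\nu})$; see [8, 9].

We use the *sparsification lemma* [9]. For fixed $k$ and $\beta>0$, it rewrites a $k$-CNF formula, in time $2^{\beta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\beta\nu}$ $k$-CNF formulas over the same variables, each with $O(\nu)$ clauses.

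Call a formula *sparse* if each clause has at most three literals, on distinct variables, and each variable occurs at most four times. By [9, 21], ETH implies the same statement for sparse formulas, with a smaller $\beta$.

An instance of *$(k,f)$-Hitting Set* consists of a set $\Omega$ of $\nu$ elements, a number $t\le\nu$, and a family $\mathcal F$ of non-empty subsets of $\Omega$. Each member of $\mathcal F$ has at most $k$ elements, and each element lies in at most $f$ members. The question is whether some $X\subseteq\Omega$ with $|X|\le t$ meets all members. The next lemma is due, in essence, to Cygan *et al.* [3]. We include the argument because we need the bound $f$.

**Lemma 2.1** *Under SETH, for every $\varepsilon>0$ there are $k,f$ such that $(k,f)$-Hitting Set cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. Under ETH, there are $k,f$ such that it cannot be decided in time $2^{o(\nu)}$.*

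**Proof:** Take a formula of bounded clause width with $\nu_0$ variables, and a small $\beta>0$. Sparsify it, and then branch on the $\lfloor\beta\nu_0\rfloor$ most frequent variables of each resulting formula. This gives at most $2^{2\beta\nu_0}$ formulas in which every variable occurs $O(1)$ times. Discard those containing an empty clause.

Choose constants $b,h$ with $\binom{2h}{h}\ge2^b$ and $2h\le(1+\beta)b$. Split the variables into groups of at most $b$, using $\lceil\nu_0/b\rceil$ groups. Give each group $2h$ elements, and encode its assignments by distinct $h$-subsets of them. Put into $\mathcal F$:

- all $(h+1)$-subsets of the elements of each group;
- the complement, within its group, of each $h$-subset that encodes no assignment;
- for each clause and each falsifying assignment of the groups it touches, the union of the complements of the encoding subsets.

Let $t$ be $h$ times the number of groups. The sets of the first kind force a solution to have exactly $h$ elements in each group. The others then say that it encodes a satisfying assignment.

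Sizes and frequencies are bounded, and $\nu\le(1+\beta)\nu_0+O(1)$. For small $\beta$ we have $2\beta+(1-\varepsilon)(1+\beta)<1-\varepsilon/2$, which gives the first claim. For the second, apply the construction with $b=h=1$ to a sparse formula. □

## 3 What is to be shown?

A chain graph is determined by its adjacencies and the position of each node in the chain. So there are at most $2^{\binom n2}n^n$ chain graphs. The likelihood of each can be approximated, to any fixed accuracy, by solving maximum entropy problems in at most $2^n$ unknowns. Exhaustive search therefore takes time

$$2^{n^2/2+O(n\log n)}\cdot d^{O(1)}.$$

In particular, fitting a single model is cheap on this scale. The matching lower bound will be proved for the following weak form of the problem.

**Definition 3.1** Let $0<\varepsilon<1$. The *$\varepsilon$-learning task* is to find, given $D$, a chain graph $H$ such that

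$$\mathcal Q(H,D)\ \ge\ \max_{G\text{ undirected}}\mathcal Q(G,D)-d^{1-\varepsilon}.$$

Maximizing the score over any class of chain graphs that contains the undirected graphs solves this task.

In the reduction, elements of $\Omega$ become optional edges, and the database is a concatenation of blocks. A few universal nodes identify the block to which a row belongs, so that the losses in different blocks add up (§ 4). Some blocks cancel the penalty for the many complete sets of a dense graph. Others are fitted exactly when at least one of several prescribed edges is present (§ 5).

## 4 Databases built from linear codes

We identify $\{0,1\}^N$ with $\mathbb F_2^N$, and vectors with subsets of $N$.

**Definition 4.1** A *code* is a linear subspace $C\subseteq\mathbb F_2^N$. Its *support* $U$ is the set of coordinates that do not vanish identically on $C$. A *check* is a set $T\subseteq U$ with $\sum_{v\in T}x_v=0$ for all $x\in C$. A chain graph *captures* $C$ if the checks that are characteristic sets span all checks.

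For $|T|\ge2$, the *parity code* $C_T$ consists of the even subsets of $T$. Its only non-empty check is $T$. So $H$ captures $C_T$ iff $\mathsf c_H(T)=1$.

### 4.1 An auxiliary observation

**Lemma 4.1** *Suppose $H$ does not capture a code $C$ with support $U$. Then there are an index $i$, a non-characteristic check $T\subseteq N_i$ and a set $w\subseteq L_i\cap U$ such that*

(a) *$|w\cap T|$ is odd;*

(b) *for every characteristic $S\subseteq N_i$, the projection $w_S$ equals $x_S$ for some $x\in C$.*

**Proof:** Let $i$ be the least index such that $N_i$ contains a check $T$ outside the span of the characteristic checks. Let $R$ be the span of the characteristic checks contained in $N_i$. No $T'\in R$ satisfies $T'\cap L_i=T\cap L_i$, since otherwise $T+T'$ would contradict the choice of $i$. Hence some $w\subseteq L_i\cap U$ is orthogonal to $R$ but not to $T$. This gives (a).

For (b), it is enough to show that $w$ is orthogonal to every $T'\subseteq S$ that is orthogonal to $C$. As $w\subseteq U$, we may replace $T'$ by the check $T'\cap U$. If this check misses $L_i$, it is disjoint from $w$. Otherwise it is characteristic by (P2), and so belongs to $R$. □

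### 4.2 A lower bound on the loss

**Definition 4.2** Fix a set $Z\subseteq N$ of *hubs* and an integer $\delta\ge1$. A *block* is given by

- a *label* $y\in\mathbb F_2^Z$, extended by zeros outside $Z$;
- a code $C$ whose support contains at most two hubs;
- a *length* $m$ divisible by $|C|$.

Its rows are the vectors of $y+C$, each repeated $m/|C|$ times. A *coded database* is a concatenation of blocks whose labels differ pairwise in at least $\delta+4$ positions. A component $L_i$ is *late* if fewer than $\delta$ hubs lie outside $N_i$.

**Lemma 4.2** *Let $D$ be a coded database. Suppose all components of $H$ are late, except possibly $L_1$, which is then complete. Then $\mathrm{loss}(H)$ is at least the total length of the blocks whose codes $H$ does not capture.*

**Proof:** Assign to each such block an index $i$ and a set $w$ from Lemma 4.1. The component $L_i$ is late, because all subsets of a complete $L_1$ are characteristic.

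Let $p\in\mathcal M(H)$. Write $\hat p_i$ for the marginal of $\hat p$ on $N_i$, and define a distribution on $\{0,1\}^{N_i}$ by

$$p_i(x)=\hat p_{i-1}(x_{N_{i-1}})\cdot p(x_{L_i}\mid x_{N_{i-1}}).$$

By the chain rule, $\mathrm{KL}(\hat p\,\|\,p)=\sum_i\mathrm{KL}(\hat p_i\,\|\,p_i)$, and all terms are non-negative. So it suffices to show, for late $L_i$, that $d\cdot\mathrm{KL}(\hat p_i\,\|\,p_i)$ is at least the total length $m_i$ of the blocks assigned to $i$. For the rest of the proof, all rows are projected to $N_i$.

Consider a block assigned to $i$. Adding $w$ to its rows does not change their projections to $N_{i-1}$. By Lemma 4.1(b), it only permutes the list of their projections to any set $S$ occurring in (2). Therefore $\sum\log p_i(x)=\sum\log p_i(x+w)$, the sums being over the rows of the block. The inequality between the geometric and arithmetic means gives

$$\sum\log p_i(x)\le\sum\Big[\log\big(p_i(x)+p_i(x+w)\big)-1\Big].\tag{3}$$

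Next, the projected blocks and the shifted copies of those assigned to $i$ are pairwise disjoint. A block is disjoint from its own shift by Lemma 4.1(a). Each row, shifted or not, agrees with its label on all but at most two hubs. So vectors coming from different blocks differ on at least $\delta$ hubs, one of which lies in $N_i$.

Put $p'(x)=p_i(x)+p_i(x+w)$ on the blocks assigned to $i$, each with its own $w$. Put $p'(x)=p_i(x)$ on the other blocks. By disjointness, $p'$ has total mass at most 1, and so $\sum_x\hat p_i(x)\log(\hat p_i(x)/p'(x))\ge0$. Together with (3), this yields $d\cdot\mathrm{KL}(\hat p_i\,\|\,p_i)\ge m_i$. □

## 5 The reduction

Fix $\varepsilon,k,f$. Constants in this section may depend on them. Let $(\Omega,\mathcal F,t)$ be an instance of $(k,f)$-Hitting Set with $\nu$ elements.

### 5.1 The host graph

Put $\Delta=kf$, and choose a constant $\kappa\ge2\Delta+2$ so large that

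$$\frac{\kappa^2}{2}\le\Big(1+\frac\varepsilon2\Big)\binom{\kappa-2\Delta}{2}.\tag{4}$$

Let $s$ be the least integer with $\binom{\kappa-2\Delta}{2}s^2\ge\nu$. We build an undirected graph $\Gamma$, starting with $\kappa$ disjoint *parts* of $s$ nodes each. These nodes are called *terminals*.

Assign to the elements of $\Omega$, one by one, distinct pairs of terminals. The two ends of a pair must lie in different parts. Moreover, two elements of a common member of $\mathcal F$ must not use a common part. This is always possible, since at most $2\Delta$ parts are forbidden and the others offer at least $\nu$ pairs. The assigned pairs are the only edges of $\Gamma$ between terminals, and we identify them with the elements of $\Omega$.

For each $1\le h\le k$ and each sequence $(A_1,B_1,\dots,A_h,B_h)$ of $2h$ distinct parts, add new *helpers*

$$a_1,\dots,a_h,\quad b_1,\dots,b_h,\quad g_1,\dots,g_{h-1}.$$

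Join $a_i$ to all of $A_i$ and $b_i$ to all of $B_i$. Make the sets $\{a_i,a_{i+1},g_i\}$ and $\{b_i,b_{i+1},g_i\}$ complete. This finishes $\Gamma$.

The node set $V$ of $\Gamma$ has $\kappa s+O(1)$ nodes. Let $\mathcal K$ be the family of complete sets of $\Gamma$ with at least two nodes. They have at most $\kappa$ nodes, so $|\mathcal K|=\nu^{O(1)}$. Note that $\Omega\subseteq\mathcal K$.

Let $F=\{u_1v_1,\dots,u_hv_h\}\in\mathcal F$. The terminals $u_1,v_1,\dots,u_h,v_h$ lie in distinct parts. Take the helpers belonging to this sequence of parts. The *set code* $C^F$ consists of the vectors with

$$x_{u_i}=x_{a_i}=x_{b_i}=x_{v_i}=z_i,\qquad x_{g_i}=z_i+z_{i+1}\qquad(z\in\mathbb F_2^h),$$

and zeros elsewhere. Many members of $\mathcal F$ share the same helpers.

**Lemma 5.1** *Let $H$ be a chain graph over a set containing $V$, and let $F\in\mathcal F$.*

(a) *If $H$ is undirected and contains all edges of $\Gamma$ incident with helpers, as well as some edge of $F$, then $H$ captures $C^F$.*

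(b) *If $H$ captures $C^F$ and all its characteristic subsets of $V$ are complete in $\Gamma$, then some pair in $F$ is adjacent in $H$.*

**Proof:** Call the checks $\{u_i,a_i\}$, $\{v_i,b_i\}$, $\{a_i,a_{i+1},g_i\}$ and $\{b_i,b_{i+1},g_i\}$ *basic*.

(a) The basic checks force $x_{u_i}+x_{v_i}$ to have the same value for all $i$. One further check $\{u_i,v_i\}$ forces this value to be zero. These equations define $C^F$ on its support, so they span all checks. The basic checks and some $\{u_i,v_i\}$ are complete in $H$.

(b) Suppose no pair in $F$ is adjacent, and let $T$ be a non-empty characteristic check. A check consisting of terminals is a union of pairs $\{u_i,v_i\}$. By (1), some node of $T$ is adjacent to all the others, so $T$ cannot be such a union. Hence $T$ contains a helper.

Within the support of $C^F$, every complete set of $\Gamma$ containing a helper lies in a basic check. Here we use that the $2h$ terminals lie in distinct parts. No non-empty proper subset of a basic check is a check, so $T$ is basic.

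Every basic check meets $\{u_1,a_1,\dots,u_h,a_h\}$ in an even number of nodes, while the check $\{u_1,v_1\}$ does not. Thus $C^F$ is not captured. □

### 5.2 The database

Fix an integer $\gamma\ge\max\{20,7/\varepsilon\}$. Let $J=2^j$ be the least power of two with

$$J\ge\max\{2^\kappa,\ 2+|V|+|\mathcal K|+|\mathcal F|,\ (\gamma+5)j\}.$$

Then $J=\nu^{O(1)}$, $J\ge16$ and $J>\nu$. Add a set $Z$ of $q=\gamma j$ hubs, and put $N=V\cup Z$. Further, put

$$\delta=4j,\qquad W=J^{\gamma-1},\qquad M=J^{\gamma+2},\qquad d=J^{\gamma+5},\qquad\Lambda=2^q\pi .$$

For both scores, $1\le\pi\le J$. Hence $JW\le\Lambda\le J^{\gamma+1}$. Compute a multiple $\Lambda_0$ of $J$ in the same interval with $|\Lambda-\Lambda_0|\le J$. The database has the following blocks.

| Type | One block for each | Code | Length |
|---|---|---|---|
| I | pair $T\subseteq N$ meeting $Z$ | $C_T$ | $M$ |
| II | $T\in\mathcal K\setminus\Omega$ | $C_T$ | $\Lambda_0$ |
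| III | $T\in\Omega$ | $C_T$ | $\Lambda_0-W$ |
| IV | $F\in\mathcal F$ | $C^F$ | $\Lambda_0$ |

One more block, with the code $\{0\}$, brings the total length to $d$. This is possible because there are at most $3J^2$ blocks in all, and those in the table have length at most $M$. All lengths are multiples of $J$, and the size of each code divides $2^\kappa$, hence $J$.

The labels are chosen greedily, as in the Gilbert–Varshamov bound. Since $\delta+4\le q/4$, each chosen label excludes at most $2^{0.82q}$ words. So at least $2^{0.18q}\ge J^3$ labels are obtained.

The whole coded database is produced in time $\nu^{O(1)}$. As $n=\kappa s+O(\log\nu)$, (4) gives

$$n^2/2\le(1+\varepsilon)\nu\qquad\text{for large }\nu.\tag{5}$$

Finally, define the baseline cost

$$B=\Lambda\,(1+|V|+|\mathcal K|)-\pi-\nu W .$$

The choice of the parameters implies

$$B+(t+1)W\le\Lambda J\le M,\qquad|\mathcal K|\cdot|\Lambda-\Lambda_0|\le J^2\le W/8,\qquad d^{1-\varepsilon}\le W/4.\tag{6}$$

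### 5.3 From hitting sets to graphs

**Lemma 5.2** *If $X\subseteq\Omega$ meets all members of $\mathcal F$, then some undirected graph $G$ has*

$$\mathrm{cost}(G)\le B+(|X|+\tfrac18)W.$$

**Proof:** Obtain $G$ from $\Gamma$ by deleting the edges in $\Omega\setminus X$ and adding the hubs as universal nodes. It captures the codes of type I by (P1), and those of type IV by Lemma 5.1(a). The only codes not captured are the $C_T$ with $T\in\mathcal K$ incomplete in $G$.

Modify $\hat p$ by spreading the mass of each such block uniformly over $y+\mathbb F_2^T$, and call the result $p^*$. This doubles the support of the block. So $d\cdot\mathrm{KL}(\hat p\,\|\,p^*)$ is the total length of these blocks.

Under $p^*$, the value $x_Z$ identifies the block, and in a block of type I it also determines $x_V$. In every block, the conditional distribution of $x_V$ given $x_Z$ is uniform on the solutions of a linear system. Each equation of that system can be taken to involve only a complete set of $G$, possibly a singleton. Since the hubs are universal, $p^*$ is a product of non-negative functions of complete sets. Adding a small positive number to each factor and normalizing shows that $p^*$ is a limit of members of $\mathcal M(G)$. Thus $\mathrm{loss}(G)\le d\cdot\mathrm{KL}(\hat p\,\|\,p^*)$.

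Further,

$$\pi\dim(G)=\Lambda\cdot|\{S\subseteq V:\ S\text{ complete in }G\}|-\pi.$$

The empty set and the singletons contribute $\Lambda(1+|V|)$. Each $T\in\mathcal K$ contributes either $\Lambda$ to the penalty, or at most the length of its block to the loss. Exactly $\nu-|X|$ elements of $\Omega$ fall under the second case. The claim follows from (6). □

### 5.4 From graphs to hitting sets

**Lemma 5.3** *From a chain graph $H$ with $\mathrm{cost}(H)\le B+(t+\frac12)W$, one can compute in polynomial time a hitting set of size at most $t$.*

**Proof:** The components that are not late form an initial segment of the chain. Let $E$ be their union. Obtain $H'$ from $H$ by replacing the induced subgraph on $E$ by a complete undirected graph. Then $H'$ is a chain graph satisfying the assumption of Lemma 4.2.

By (1), $\mathsf c_H$ and $\mathsf c_{H'}$ agree on all sets not contained in $E$. The model of $H'$ leaves the marginal on $E$ unrestricted, so $\mathcal M(H)\subseteq\mathcal M(H')$. By (6), $\mathrm{loss}(H')\le\mathrm{cost}(H)<M$. Lemma 4.2 now shows that $H'$ captures all codes of type I. That is, *all hubs are universal in $H'$*.

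Next we show that the change from $H$ to $H'$ was cheap. If $E\ne\emptyset$, at least $\delta$ hubs lie outside $E$. Every subset of $E$ is characteristic in $H'$, so (P3) gives $\dim(H')\ge2^\delta(2^{|E|}-1)$. Therefore, whether $E$ is empty or not,

$$\dim(H')-\dim(H)\le2^{|E|}-1\le2^{-\delta}\dim(H').$$

In particular, $\dim(H')\le2\dim(H)$. As $\pi\dim(H)<M$, the penalty has grown by at most $2^{1-\delta}M=2W/J\le W/8$. Thus

$$\mathrm{cost}(H')\le B+(t+\tfrac58)W.\tag{7}$$

Let $X$ be the set of pairs in $\Omega$ that are adjacent in $H'$. By a *defect* we mean either a characteristic subset of $V$ that is not complete in $\Gamma$, or a block of type IV whose code is not captured. Both notions refer to $H'$. By (P3),

$$\pi\dim(H')\ge\Lambda\cdot|\{S\subseteq V:\ \mathsf c_{H'}(S)=1\}|-\pi .$$

Add to this the bound from Lemma 4.2. Each $T\in\mathcal K$ contributes $\Lambda$ if it is characteristic, and the length of its block if it is not. Each defect contributes a further $\Lambda$ or $\Lambda_0$, both at least $JW$. Using (6), we get

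$$\mathrm{cost}(H')\ge B+(|X|-\tfrac18)W+JW\cdot(\text{number of defects}).$$

Since $J\ge t+1$, comparison with (7) shows that there is no defect and that $|X|\le t$. By Lemma 5.1(b), $X$ meets every member of $\mathcal F$. □

The two lemmas give the main result.

**Theorem 5.1** *Let the score be BIC or AIC, and let $0<\varepsilon<1$. Unless SETH fails, no algorithm solves the $\varepsilon$-learning task for $n$ binary variables and $d$ rows in time*

$$2^{(1-\varepsilon)n^2/2}\cdot(nd)^{O(1)}.$$

*Unless ETH fails, none solves it in time $2^{o(n^2)}(nd)^{O(1)}$. In particular, these bounds hold for maximizing the score over undirected graphs, over chain graphs without flags, and over all chain graphs.*

**Proof:** Given an instance of $(k,f)$-Hitting Set, build the database and run the algorithm. Compute $X$ from its output $H$ as in Lemma 5.3, and accept iff $X$ is a hitting set of size at most $t$. If the instance has a solution, then Lemma 5.2 and (6) give $\mathrm{cost}(H)\le B+(t+\frac38)W$, so we accept. Otherwise we reject.

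By (5), the first running time would decide the instance in time $2^{(1-\varepsilon^2)\nu}\nu^{O(1)}$, for all fixed $k,f$. The second would decide it in time $2^{o(\nu)}$. Both contradict Lemma 2.1. □

## 6 Leaving out acyclicity inequalities

We return to the integer programs of [20].

### 6.1 An auxiliary lemma

The following is a variant of the greedy bound for harmonious colourings; compare [15].

**Lemma 6.1** *Consider a bipartite graph of bounded degree with $O(\nu)$ vertices. Let a symmetric conflict relation of bounded degree be given on each side. In polynomial time, one can map the two sides to the rows and the columns of an $m\times m$ array, with $m=O(\sqrt\nu)$, so that conflicting vertices have different images and different edges go to different cells.*

**Proof:** Declare also that vertices with a common neighbour are in conflict. Map the first side greedily, respecting conflicts and using each row at most $\lceil\sqrt\nu\rceil$ times. Only $O(\sqrt\nu)$ rows are ever unavailable.

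Then map the second side greedily. For a vertex $v$, avoid the columns of the vertices in conflict with it. Avoid also every column that already has an occupied cell in the row of some neighbour of $v$. This again excludes $O(\sqrt\nu)$ choices. □

### 6.2 The relaxed programs

The vectors in [20] consist of the values $\mathsf c(S)$, $|S|\ge2$, and of indicators of arrows. We need two facts, contained in Lemmas 4.2 and 5.3 of that report.

First, the integer solutions of its non-negativity, consistency and extension inequalities are exactly the codes of graphs with no flag and no semi-directed cycle of length 3. For such a graph, $\mathsf c(S)=1$ iff the subgraph on $S$ has a super-terminal component. For a pair, this means an edge. For a triple, it means three edges or an immorality.

Second, the acyclicity inequalities

$$\sum_{T\subseteq S,\ |T|\ge2}(-1)^{|T|}\,\mathsf c(T)\le|S|-1\qquad(|S|\ge4)\tag{8}$$

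single out the chain graphs without flags that are equivalent to acyclic directed graphs. In particular, (8) holds if $S$ induces an acyclic directed graph. It fails if $S$ induces a chordless directed cycle.

For $\ell\ge3$, let $\mathrm{ILP}_\ell$ be the task of maximizing $\sum_Sr(S)\,\mathsf c(S)$ over the above integer solutions, with (8) imposed only for $|S|\le\ell$. We take $r$ to be supported on pairs and triples, with rational values of $O(\log n)$ bits. The full program $\mathrm{ILP}_n$ has a decomposable objective, so it is solvable in time $2^nn^{O(1)}$ [18]. The procedure of [20, § 9.1] starts with $\mathrm{ILP}_3$, after the components $\mathsf c(S)$ of large sets have been pruned, that is, fixed to zero.

**Theorem 6.1** *Assume ETH. There are constants $\beta>0$ and $t_0$ such that the following holds.*

(i) *$\mathrm{ILP}_3$, with all sets of more than $t_0$ nodes pruned, cannot be solved in time $O(2^{\beta n^2})$.*

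(ii) *Let $\ell=\ell(n)$ be non-decreasing and computable in time $n^{O(1)}$, with $3\le\ell\le\sqrt n$ for large $n$. Then $\mathrm{ILP}_\ell$ cannot be solved in time $O(2^{\beta(n/\ell)^2})$.*

So the program needs time $2^{\omega(n)}$ as long as (8) is imposed only for sets of size $o(\sqrt n)$.

**Proof:** Take a sparse formula with $\nu$ variables. After removing pure literals, each variable occurs with both signs. Apply Lemma 6.1 to its incidence graph, with variables going to rows and clauses to columns. The occurrences of variables become distinct cells.

Call two occurrences *rivals* if they lie in one clause, or if they are occurrences of one variable with opposite signs. The formula is satisfiable iff one can select an occurrence in every clause without selecting two rivals. Below, a *reward* is a positive value of $r$. A *prohibition* is a negative value that outweighs all rewards together.

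(i) Colour each side of the incidence graph with a constant number $\chi$ of colours, so that vertices with a common neighbour differ. Split each row and column according to colour, and take the resulting rows and columns as nodes. Then $n=O(\sqrt\nu)$.

Give the reward 1 to each pair that is the cell of an occurrence. Give a reward exceeding the number of occurrences to each pair of differently coloured nodes on the same side. Prohibit each triple spanned by the cells of two rivals.

An optimal graph has all the pairs with the large reward as edges and incurs no prohibition. Two rival cells would then complete a prohibited triple. So its cells are pairwise non-rival. Conversely, any set of pairwise non-rival cells, together with the pairs of large reward, forms a feasible undirected graph whose complete sets have at most $t_0=2\chi$ nodes. Hence the optimum decides satisfiability.

(ii) Take a node $b$ for each column, and nodes $a^1,\dots,a^{\ell-1}$ for each row $a$. For each of these nodes $v$, add a private node $z_v$. This makes $2m\ell$ nodes. The *permitted arrows* are:

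- the arrows $z_v\to v$;
- the *path arrows* $a^i\to a^{i+1}$, with weight 1;
- for each occurrence, with cell $(a,b)$, the *selecting arrow* $a^{\ell-1}\to b$, with weight 1;
- for each occurrence, the *falsifying arrow* $b\to a^1$, with weight $1/h$, where $h$ is the number of occurrences of the same literal.

Prohibit all pairs that do not underlie a permitted arrow. Give the weight of an arrow $u\to v$ as a reward to the triple $\{u,v,z_v\}$. If no prohibition is incurred, this reward is collected exactly when $u\to v\leftarrow z_v$. Prohibit also the triples spanned by two selecting arrows of one clause, and those spanned by the falsifying arrows of two opposite occurrences of one variable.

In the absence of prohibitions, each clause and each variable collects at most 1. We claim that the value

$$m(\ell-2)+(\text{number of clauses})+(\text{number of variables})$$

is attained iff the formula is satisfiable.

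Suppose it is attained. Then all path arrows are present, and each clause has a selected occurrence. For each variable, all occurrences of one sign are falsified, which defines an assignment. An occurrence that is both selected and falsified would give a chordless directed cycle $b\to a^1\to\dots\to a^{\ell-1}\to b$ of length $\ell$, which is infeasible. So the assignment is satisfying.

Conversely, take a satisfying assignment. Use all path arrows and all arrows $z_v\to v$, falsify the false occurrences, and select one true occurrence in each clause. The length of every directed cycle is a multiple of $\ell$, and none has length $\ell$. So every set of at most $\ell$ nodes induces an acyclic directed graph. The code is thus feasible, and it attains the value.

Finally, take the least $n$ with $n/\ell(n)\ge2m$, and pad the instance with isolated nodes. Then $n=O(m^2)$ and $(n/\ell)^2\le(2m+1)^2=O(\nu)$. □

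## 7 Covariance selection

Let $\Sigma$ be a positive definite sample covariance matrix, and let $\lambda>0$. *Covariance selection* [4, 16] asks for the graph of a positive definite matrix $K$ that minimizes

$$\varphi(K)+\lambda\,e(K),\qquad\varphi(K)=\operatorname{tr}(\Sigma K)-\ln\det(\Sigma K)-n.\tag{9}$$

Here $e(K)$ counts the non-zero entries above the diagonal, and these entries are the edges of the graph. BIC for a sample of size $d$ corresponds to $\lambda=(\ln d)/d$. The blocks of § 4 have no Gaussian counterpart, so a different reduction is needed.

### 7.1 Matrices with given margins

In the *margin problem*, one is given an $m\times m$ matrix $\Theta$ of non-negative integers and integer vectors $\rho,\sigma$ with equal sums. The task is to find a set of cells over which the entries of $\Theta$ have row sums $\rho$ and column sums $\sigma$.

**Lemma 7.1** *A sparse formula with $\nu$ variables can be turned, in polynomial time, into a margin problem with $m=O(\sqrt\nu)$ that is solvable iff the formula is satisfiable.*

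**Proof:** First form an exact cover problem, whose elements are the variables, the clauses and the occurrences. For each variable and each truth value, take the set consisting of that variable and its occurrences made false. For each clause, take all sets consisting of that clause and at least one of its occurrences. An exact cover exists iff the formula is satisfiable. The sets have bounded size, and the number $f_e$ of sets containing an element $e$ is bounded.

Number the elements $e=1,2,\dots$, and fix an integer $b>\max\{2,\max_ef_e\}$. Build a bipartite graph with vertices $r_F,r_e$ on one side and $c_F,c_e$ on the other, for all sets $F$ and elements $e$:

- the edge $r_Fc_F$ has weight $\sum_{e\in F}b^e$;
- for $e\in F$, the edges $r_Fc_e$ and $r_ec_F$ have weight $b^e$;
- the *demand* at $r_F$ and at $c_F$ is $\sum_{e\in F}b^e$;
- the demand at $r_e$ and at $c_e$ is $(f_e-1)b^e$.

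We look for a set of edges whose weights meet all demands exactly. There are no carries in base $b$. The demands at $r_F$ and $c_F$ say that $r_Fc_e$ and $r_ec_F$ are chosen iff $r_Fc_F$ is not. The demands at $r_e$ and $c_e$ then say that the sets $F$ with $r_Fc_F$ chosen form an exact cover.

Apply Lemma 6.1, with two vertices in conflict if some digit position is used by edges at both. Write the weights into the cells and zeros elsewhere, and add up the demands in each row and column. Merged vertices use disjoint digit positions, so the new conditions are equivalent to the old ones. The two sums of demands agree by symmetry. □

### 7.2 The lower bound

**Theorem 7.1** *Unless ETH fails, covariance selection cannot be solved in time $2^{o(n^2)}$ times a polynomial in the bit length of the rational input $(\Sigma,\lambda)$. The same holds for BIC with input $(\Sigma,d)$, where $d$ is written in binary.*

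**Proof:** Take a margin problem from Lemma 7.1, and let $t$ be the number of non-zero entries of $\Theta$. Put $n=3m$, and let $\|\cdot\|$ be the Frobenius norm.

*The instance.* Choose any integer matrix $\Theta'$ with margins $\rho,\sigma$, and put

$$Y_0=\begin{pmatrix}\Theta'\\ \Theta'-\Theta\end{pmatrix},\qquad A=\begin{pmatrix}I&-I\\ \mathbf 1^{\top}&0\end{pmatrix}.$$

For a $2m\times m$ matrix $Y$ with upper half $Y^1$ and lower half $Y^2$, define

$$\Phi(Y)=\|A(Y-Y_0)\|^2+\|(Y-Y_0)\mathbf 1\|^2 .$$

This vanishes iff $Y^1-Y^2=\Theta$ and $Y^1$ has margins $\rho,\sigma$. It is at least the squared error in each of these scalar equations.

Take an integer $R\ge1+\|\Theta\|+\|Y_0\|$ of polynomial bit length. Put $\eta=(300\,n^4R^2)^{-1}$ and

$$\Sigma_0=\operatorname{diag}\big(\eta I+A^{\top}A,\ \ \eta I+\mathbf 1\mathbf 1^{\top}\big),\qquad e_0=e(\Sigma_0^{-1}).$$

Let $\omega$ be the minimum of 1 and the absolute values of the non-zero entries of $\Sigma_0^{-1}$. Put $\xi=\omega/(100\,nR)$ and

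$$K(Y)=\Sigma_0^{-1}+\xi\begin{pmatrix}0&Y\\ Y^{\top}&0\end{pmatrix},\qquad\hat K=K(Y_0),\qquad\Sigma=\hat K^{-1}.$$

Put $u=(\xi\eta R)^2$, and let $\lambda$ be any number in $[9u,36u]$. For BIC, take $d=2^\tau$ with $\tau2^{-\tau}\in[18u,36u]$. All these data have polynomial bit length.

*Two estimates.* We have $\eta I\preceq\Sigma_0\preceq(m+3)I$ and $\xi\|Y_0\|\le1/(100n)$. Hence $\hat K$ is positive definite, and $\frac12\Sigma_0\preceq\Sigma\preceq2\Sigma_0$. For symmetric $K$, put

$$\psi(K)=\operatorname{tr}\big(\Sigma_0(K-\hat K)\Sigma_0(K-\hat K)\big).$$

Let $\mu_i$ be the eigenvalues of $\Sigma^{1/2}(K-\hat K)\Sigma^{1/2}$. Then $\frac14\psi(K)\le\sum\mu_i^2\le4\psi(K)$, and $\varphi(K)=\sum(\mu_i-\ln(1+\mu_i))$ for positive definite $K$. The function $\mu-\ln(1+\mu)$ lies between $\mu^2/3$ and $\mu^2$ for $|\mu|\le\frac12$, and exceeds $\frac1{12}$ elsewhere. Therefore

$$\psi(K)\le\tfrac1{16}\ \Rightarrow\ K\succ0\ \text{ and }\ \varphi(K)\le4\psi(K),\tag{10}$$

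$$K\succ0\ \text{ and }\ \varphi(K)\le\tfrac1{12}\ \Rightarrow\ \psi(K)\le12\,\varphi(K).\tag{11}$$

As $\Sigma_0$ is block diagonal, $\psi(K)$ is a sum of non-negative contributions of the blocks of $K-\hat K$. If the upper right block of $K$ is $\xi Y$, the two off-diagonal blocks together contribute

$$2\xi^2\Big(\eta^2\|Y-Y_0\|^2+\eta\,\Phi(Y)+\|A(Y-Y_0)\mathbf 1\|^2\Big).\tag{12}$$

*A solution gives a small value.* Suppose the margin problem has a solution. Let $Y^1$ equal $\Theta$ on the chosen cells and zero elsewhere, and put $Y^2=Y^1-\Theta$. Then $Y$ has $t$ non-zero entries, $\Phi(Y)=0$ and $\|Y-Y_0\|\le R$. By (12) and (10), $\varphi(K(Y))\le8u<\lambda$. So the minimum of (9) is less than $\lambda(e_0+t+1)$.

*A small value gives a solution.* Let $K$ have value less than $\lambda(e_0+t+1)$, and let $\xi Y$ be its upper right block. Then $e(K)\le e_0+t$ and $\varphi(K)\le\lambda n^2\le\frac1{12}$. By (11), $\psi(K)\le432\,n^2u$.

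Since $\psi(K)\ge\eta^2\|K-\hat K\|^2$, we get $\|K-\hat K\|\le21\,n\xi R<\omega$. So every non-zero entry of $\Sigma_0^{-1}$ remains non-zero in $K$, and $Y$ has at most $t$ non-zero entries. Moreover, by (12),

$$\Phi(Y)\le216\,n^2R^2\eta<(m+1)^{-2}.$$

Each equation measured by $\Phi$ thus holds with error less than $1/(m+1)$. Where $\Theta_{ij}\neq0$, at least one of $Y^1_{ij},Y^2_{ij}$ is non-zero. By counting, exactly one is, and both vanish in all other cells.

Choose the cells with $Y^1_{ij}\ne0$. In these cells $Y^2_{ij}=0$, so $|Y^1_{ij}-\Theta_{ij}|<1/(m+1)$. The margins of $\Theta$ over the chosen cells therefore differ from $\rho,\sigma$ by less than 1. Being integers, they equal $\rho,\sigma$.

The chosen cells can be read from the graph of $K$ and then verified. So an algorithm as in the statement would decide sparse formulas in time $2^{o(\nu)}$. □

## 8 Summary and limitations

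The table lists the running times for $n$ variables, ignoring factors polynomial in the input size.

| Task | Time |
|---|---|
| acyclic directed graphs | at most $2^n$ [18] |
| chordal graphs | at most $4^n$ [10] |
| undirected graphs or chain graphs, binary data | $2^{(1/2+o(1))n^2}$, optimal under SETH |
| undirected graphs, Gaussian data | at least $2^{\Omega(n^2)}$ under ETH |
| imset ILP without acyclicity inequalities | at least $2^{\Omega(n^2)}$ under ETH |

The bounds apply to every algorithm, whatever encoding, relaxation or pruning rule it uses. They concern the worst case, and do not exclude fast methods for data drawn from a sparse, well-conditioned model. In Theorem 5.1, the degree of the polynomial bounding $d$ depends on $\varepsilon$. In Theorem 6.1, the objective is not claimed to arise from a database.

The Gaussian result is weaker than the binary one in two respects. The constant in its exponent is not determined, and its BIC version uses an exponentially large sample size. Whether either restriction can be removed is left open.

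## References

[1] D. M. Chickering: Learning Bayesian networks is NP-complete, in Learning from Data: Artificial Intelligence and Statistics V, Springer 1996, pp. 121-130.

[2] D. M. Chickering, D. Heckerman, C. Meek: Large-sample learning of Bayesian networks is NP-hard, Journal of Machine Learning Research 5 (2004) 1287-1330.

[3] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström: On problems as hard as CNF-SAT, ACM Transactions on Algorithms 12 (2016), article 41.

[4] A. P. Dempster: Covariance selection, Biometrics 28 (1972) 157-175.

[5] D. Edwards, T. Havránek: A fast procedure for model search in multidimensional contingency tables, Biometrika 72 (1985) 339-351.

[6] M. Frydenberg: The chain graph Markov property, Scandinavian Journal of Statistics 17 (1990) 333-353.

[7] R. Hemmecke, S. Lindner, M. Studený: Characteristic imsets for learning Bayesian network structure, International Journal of Approximate Reasoning 53 (2012) 1336-1349.

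[8] R. Impagliazzo, R. Paturi: On the complexity of k-SAT, Journal of Computer and System Sciences 62 (2001) 367-375.

[9] R. Impagliazzo, R. Paturi, F. Zane: Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512-530.

[10] K. Kangas, T. Niinimäki, M. Koivisto: Learning chordal Markov networks by dynamic programming, in Advances in Neural Information Processing Systems 27, 2014.

[11] L. Kook, S. W. Mogensen: Exact graph learning via integer programming, arXiv:2601.20589 (2026).

[12] T. Korhonen, F. V. Fomin, P. Parviainen: Structural perspective on constraint-based learning of Markov networks, arXiv:2403.08562 (2024).

[13] Ł. Kowalik, A. Socała: Tight lower bounds for list edge coloring, arXiv:1804.02537 (2018).

[14] S. L. Lauritzen: Graphical Models, Clarendon Press 1996.

[15] S.-M. Lee, J. Mitchem: An upper bound for the harmonious chromatic number of a graph, Journal of Graph Theory 11 (1987) 565-567.

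[16] G. Marjanovic, A. O. Hero III: L0 sparse inverse covariance estimation, arXiv:1408.0850 (2014).

[17] J. Pensar, H. Nyman, J. Niiranen, J. Corander: Marginal pseudo-likelihood learning of Markov network structures, arXiv:1401.4988 (2014).

[18] T. Silander, P. Myllymäki: A simple approach for finding the globally optimal Bayesian network structure, in Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence (UAI) 2006, pp. 445-452.

[19] N. Srebro: Maximum likelihood bounded tree-width Markov networks, Artificial Intelligence 143 (2003) 123-138.

[20] M. Studený: LP relaxations and pruning for characteristic imsets, research report n. 2323, Institute of Information Theory and Automation of the ASCR, Prague, June 2012.

[21] C. A. Tovey: A simplified NP-complete satisfiability problem, Discrete Applied Mathematics 8 (1984) 85-89.
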